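\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Zeros of the smallest eigenvalue density of $\beta$-Wishart-Laguerre ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest eigenvalue density of the $n$-dimensional $\beta$-Wishart-Laguerre ensemble with weight $\lambda^\alpha e^{-\beta\lambda/2}$ is the product of $x^\alpha e^{-\beta nx/2}$ and a function $g(x)$. For non-negative integer $\alpha$ this function is a polynomial, which Kumar has shown how to generate by a recursion. We ask how many zeros $g$ has and how many of them are real. For $\beta=2$ and integer $\alpha$ the answer is contained in a theorem of Karlin and Szeg\H{o} on Wronskians of orthogonal polynomials. We obtain the answer for all $\beta>0$, $\alpha>-1$ and $n\ge2$, and find that it does not depend on $\beta$. In the plane cut along the negative axis, $g$ has exactly $2(n-1)\lceil(\alpha-1)/2\rceil$ zeros, counted with multiplicity. It vanishes on the cut only if $\alpha$ is an odd integer, and then at exactly $n-1$ points. These real zeros are simple and interlace for consecutive $n$. For $\alpha\ge0$ and $n\ge3$ the same counts hold in the fixed trace ensemble, after a fractional linear change of variable. The proof also shows, for every $\beta>0$, that the number of fixed trace eigenvalues above a threshold is distributed as a sum of independent Bernoulli variables. For unrestricted trace we derive a product formula for $g$, and show that the hazard rate of the smallest eigenvalue is a Stieltjes function for $-1<\alpha\le0$, a complete Bernstein function for $0\le\alpha\le1$, and neither for $\alpha>1$.
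\end{abstract}

\section{Introduction}

The smallest eigenvalue of a Wishart matrix governs the conditioning of random linear systems~\cite{Edelman}, and its fixed trace counterpart is the smallest Schmidt eigenvalue of a random bipartite state~\cite{MBL}. Exact expressions for its density have therefore received much attention. In the $\beta$-Wishart-Laguerre ensemble of dimension $n$ with weight $\lambda^\alpha e^{-\beta\lambda/2}$, the density is proportional to $x^\alpha e^{-\beta nx/2}g_{n,\alpha,\beta}(x)$, where $g_{n,\alpha,\beta}$ is a polynomial of degree $(n-1)\alpha$ if $\alpha$ is a non-negative integer. Forrester~\cite{Forrester} identified this polynomial as a hypergeometric function of matrix argument. Kumar~\cite{Kumar}, extending Edelman's scheme for real matrices~\cite{Edelman}, gave a recursion which produces it for every $\beta>0$, and tabulated examples for both unrestricted and fixed trace.

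For $\alpha=1$ the polynomial is a Laguerre polynomial, so all its zeros are real. For even $\alpha$ it is the average of a square, and none of them is real. One may ask what happens for $\alpha=3,5,\dots$, and what becomes of the zeros between the integers, where there is no degree to count them. Two cases are classical. For $n=2$ the function is a Tricomi function, whose number of complex zeros is known~\cite[\S13.9(ii)]{DLMF}. For $\beta=2$ and integer $\alpha$ it is a Wronskian of consecutive Laguerre polynomials, and Karlin and Szeg\H{o}~\cite{KS} counted the real zeros of such Wronskians. The complex zeros in this determinantal case have been studied in connection with the fifth Painlev\'e equation~\cite{CD}. For general $\beta$ no such determinant is available.

The question turns out to be related to the zeros of the generating function for the number of eigenvalues above a threshold. Forrester and Lebowitz~\cite{FL} used the reality of these zeros for $\beta=2$ and raised the problem for other $\beta$. Forrester and Kumar~\cite[\S3.5]{FK} found them to be real in numerical examples, which included the fixed trace ensemble with $\beta=1$. Recently, factorizations into Bernoulli generating functions have been obtained for ordinary and tilted counts in $\beta$-ensembles~\cite{Indep}. For our purpose we need to control how the zeros move when a singular factor in the weight travels with the threshold. We also need to impose the trace constraint, which destroys the independence in the matrix model and, at $\beta=2$, the determinantal structure.

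In the present work we determine the numbers of real and non-real zeros of $g_{n,\alpha,\beta}$ for all $\beta>0$, $\alpha>-1$ and $n\ge2$. In particular, we extend the Karlin-Szeg\H{o} theorem for the Laguerre weight $\lambda^be^{-\beta\lambda/2}$, $b\ge0$, to every $\beta>0$. We obtain the same counts in the fixed trace ensemble for $\alpha\ge0$ and $n\ge3$, by turning a recursion of the type used in~\cite{Kumar} into a Sturm sequence. This also proves the fixed trace observation of~\cite{FK} for every $\beta>0$. Finally, we give a product formula in the unrestricted case and apply it to the distribution of the smallest eigenvalue. The proofs are collected in the appendices.

\section{$\beta$-Wishart-Laguerre ensemble}

\subsection{Unrestricted trace ensemble}

Let $\beta>0$ and $\alpha>-1$. The eigenvalues $\lambda_1,\dots,\lambda_n>0$ have the joint density
\begin{equation}\label{jpd}
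P(\lambda_1,\dots,\lambda_n)\propto|\Delta_n(\lambda)|^\beta\prod_{j=1}^n\lambda_j^\alpha e^{-\beta\lambda_j/2},
\qquad \Delta_n(\lambda)=\prod_{k<j}(\lambda_j-\lambda_k).
\end{equation}
We write $\langle\cdot\rangle_{N,b}$ for the average over~\eqref{jpd} with $(n,\alpha)$ replaced by $(N,b)$, and define
\begin{equation}\label{G}
G(x)=\Big\langle\prod_{j=1}^N(\lambda_j+x)^\alpha\Big\rangle_{N,b}.
\end{equation}
With principal branches, $G$ is analytic in the cut plane $\mathbb{C}\setminus(-\infty,0]$. Shifting the eigenvalues by $x$ gives the density $f$ of the smallest eigenvalue for $n\ge2$, in the notation of~\cite{Kumar}, and the probability $Q(x)$ that this eigenvalue exceeds $x$:
\begin{align}
f(x)&=c_{n,\alpha,\beta}\,x^\alpha e^{-\beta nx/2}g_{n,\alpha,\beta}(x),
&&g_{n,\alpha,\beta}=G\ \text{ with }(N,b)=(n-1,\beta),\label{f}\\
Q(x)&=e^{-\beta nx/2}\,G(x)/G(0),&&(N,b)=(n,0).\label{Q}
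\end{align}
We keep $N$ and $b$ general so as to cover both functions.

\subsection{Fixed trace ensemble}

The normalized eigenvalues $\mu_j=\lambda_j/\sum_k\lambda_k$ have a density proportional to $|\Delta_n(\mu)|^\beta\prod_j\mu_j^\alpha$ on the simplex $\sum_j\mu_j=1$. With the corresponding average we put
\begin{equation}
G_F(u)=\Big\langle\prod_{j=1}^N(\mu_j+u)^\alpha\Big\rangle^F_{N,b}.
\end{equation}
If the smallest eigenvalue is $x$, the others can be written as $x+(1-nx)\mu_j$ with $\mu$ in the simplex of $n-1$ variables. The smallest eigenvalue density on $0<x<1/n$ is therefore
\begin{equation}\label{fF}
f_F(x)\propto x^\alpha(1-nx)^{\gamma-\alpha-2}\,G_F\Big(\frac{x}{1-nx}\Big),\qquad (N,b)=(n-1,\beta),
\end{equation}
where $\gamma=n(\alpha+1+\beta(n-1)/2)$. The polynomials in Table~2 of~\cite{Kumar} are constant multiples of $(1-nx)^{N\alpha}G_F(x/(1-nx))$. We count zeros in the variable $u=x/(1-nx)$.

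\section{Zeros of the smallest eigenvalue density: Exact count}

Throughout, $\ell=\lceil(\alpha-1)/2\rceil$ is the non-negative integer for which
\[
2\ell-1<\alpha\le2\ell+1 .
\]
For $b\ge0$ the functions $G$ and $G_F$ are positive on $[0,\infty)$, and their non-real zeros occur in conjugate pairs.

\begin{theorem}\label{T1}
Let $\beta>0$, $\alpha>-1$, $b\ge0$ and $N\ge1$.
\begin{itemize}
\item[(a)] $G$ has exactly $N\ell$ zeros in the open upper half-plane, counted with multiplicity.
\item[(b)] If $\alpha$ is not an odd integer, then $G(-y\pm i0)\ne0$ for all $y>0$. If $\alpha$ is an odd integer, the polynomial $G$ has exactly $N$ real zeros, and they are negative and simple.
\item[(c)] For odd $\alpha$ and $N\ge2$, these real zeros strictly interlace with the real zeros for dimension $N-1$ and the same $\alpha,\beta,b$.
\item[(d)] As $\alpha$ decreases to a positive odd integer, exactly one conjugate pair of zeros converges to each real zero of the limiting polynomial.
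\end{itemize}
\end{theorem}

\begin{theorem}\label{T2}
Let $\beta>0$, $\alpha\ge0$, $b\ge0$ and $N\ge2$. Then statements (a) and (b) hold for $G_F$. For odd $\alpha$ its $N$ real zeros lie in $(-1,0)$.
\end{theorem}

The condition $N\ge2$ is necessary, since $G_F(u)=(1+u)^\alpha$ for $N=1$.

Setting $N=n-1$, we can follow the zeros of $g_{n,\alpha,\beta}$ as $\alpha$ increases. There are none for $\alpha<1$. At each odd integer, $n-1$ zeros appear on the negative axis, and each of them leaves the axis as a conjugate pair. The number of zeros changes at no other value of $\alpha$. We now consider the classical cases, in which the ensemble comes from an $n\times m$ Gaussian matrix with $m\ge n$ and $\alpha=\beta(m-n+1)/2-1$, and then general $\beta$.

\begin{itemize}
\item $\boldsymbol{\beta=1}$

Here $\alpha=(m-n-1)/2$. The function $g_{n,\alpha,1}$ has real zeros exactly when $m-n\equiv3\pmod4$. It has no zeros in the cut plane exactly when $m-n\le3$. The theorem includes even $m-n$, where the density involves Tricomi functions~\cite{Edelman}.

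\item $\boldsymbol{\beta=2}$

Here $\alpha=m-n$, and $G(-y)$ is proportional to the Wronskian of the Laguerre polynomials $L^{(b)}_N(y),\dots,L^{(b)}_{N+\alpha-1}(y)$. Parts (a)--(c) of Theorem~\ref{T1} then reduce to the theorem of~\cite{KS}. That theorem does not cover non-integer $\alpha$ or fixed trace.

\item $\boldsymbol{\beta=4}$

Here $\alpha=2(m-n)+1$ is always odd. There are $n-1$ real zeros and $(n-1)(m-n)$ conjugate pairs.

\item $\boldsymbol{\beta>0}$ {\bf with positive integer} $\boldsymbol{\alpha}$

The polynomial $g_{n,\alpha,\beta}(-y)$ is proportional to ${}_1F_1^{(\beta/2)}(-n+1;2\alpha/\beta+2;y\mathbf{1}_\alpha)$, where $\mathbf{1}_\alpha$ is the identity matrix of size $\alpha$~\cite{Forrester,Kumar}. This hypergeometric function thus has exactly $n-1$ real zeros, all simple, when the size of its matrix argument is odd, and none when the size is even.
\end{itemize}

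Table~\ref{tab} illustrates the count with four polynomials from~\cite{Kumar}. Substituting the end points shows a change of sign in each interval. By Theorems~\ref{T1} and~\ref{T2}, each interval contains exactly one zero, and there are no other real zeros.

\begin{table}[ht]
\centering
\caption{Real zeros, in the variable $x$, of polynomial factors in Tables 1 and 2 of~\cite{Kumar}.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Trace & $(n,\alpha,\beta)$ & Degree & Intervals containing the real zeros\\
\hline\hline
unrestricted & $(4,3,1/2)$ & 9 & $(-15,-14),\ (-10,-9),\ (-6,-5)$\\
unrestricted & $(3,3,4)$ & 6 & $(-6,-5),\ (-2,-1)$\\
fixed & $(4,3,1)$ & 9 & $(-3,-2),\ (-1,0),\ (1/3,1)$\\
fixed & $(4,3,4)$ & 9 & $(-1,0),\ (1/3,1),\ (11,12)$\\
\hline
\end{tabular}
\end{table}

\section{Number of eigenvalues above a threshold}

On the cut, the phase of the product in~\eqref{G} is determined by the number $\mathcal{N}(y)$ of eigenvalues greater than $y=-x$. We therefore introduce the polynomial in $z$
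\begin{equation}\label{Xi}
\Xi(z;y)=\Big\langle z^{\mathcal{N}(y)}\prod_{j=1}^N|\lambda_j-y|^\alpha\Big\rangle_{N,b},\qquad y>0,
\end{equation}
and denote its fixed trace analogue by $\Xi_F(z;y)$.

\begin{proposition}\label{P1}
Let $\beta>0$ and $N\ge1$, and let $\alpha$, $b$ and $\alpha+b$ all exceed $-1$. Then
\begin{equation}\label{fact}
\Xi(z;y)=\Xi(1;y)\prod_{j=1}^N\big[1-p_j(y)+p_j(y)z\big],\qquad 1>p_1(y)>\dots>p_N(y)>0.
\end{equation}
Each $p_j$ is smooth on $(0,\infty)$, with $p_j'<0$, $p_j(0+)=1$ and $p_j(\infty)=0$. The functions $\tilde p_j$ for dimension $N-1$ satisfy $p_j>\tilde p_j>p_{j+1}$.
\end{proposition}

In view of~\cite{Indep}, we claim no novelty for the existence of the factorization~\eqref{fact}, or for the case $\alpha=0$ of Proposition~\ref{P1}. The additional information we use is the strict monotonicity and interlacing for $\alpha\neq0$. Appendix~\ref{AppA} gives a self-contained proof of the whole statement.

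\begin{proposition}\label{P2}
Let $\beta>0$, $b>-1$ and $N\ge2$.
\begin{itemize}
\item[(a)] For $\alpha>0$ and $z<0$, the function $y\mapsto\Xi_F(z;y)$ has exactly $N$ zeros in $(0,\infty)$. They lie in $(0,1)$, and the derivative is non-zero at each of them.
\item[(b)] For $\alpha\ge0$, the polynomial $\Xi_F$ factorizes as in~\eqref{fact}, with continuous functions $1\ge p_1(y)\ge\dots\ge p_N(y)\ge0$.
\end{itemize}
\end{proposition}

The proof is in appendix~\ref{AppB}. At $\alpha=0$, part (b) says that the number of fixed trace eigenvalues above $y$ is distributed as a sum of independent Bernoulli variables. This is the property observed in~\cite{FK}. It applies, for example, to the number of Schmidt eigenvalues of a Haar distributed bipartite pure state which exceed a given level.

The connection with the smallest eigenvalue comes from the identity
\begin{equation}\label{cut}
G(-y+i0)=e^{i\pi\alpha N}\,\Xi(e^{-i\pi\alpha};y)=\Xi(1;y)\prod_{j=1}^N\big[p_j(y)+(1-p_j(y))e^{i\pi\alpha}\big],
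\end{equation}
which also holds for $G_F$ and $\Xi_F$. As $y$ increases, each factor travels along the chord from $1$ to $e^{i\pi\alpha}$. This chord contains the origin only for odd $\alpha$, and the real zeros are then the solutions of $p_j(y)=1/2$. In appendix~\ref{AppC} we combine~\eqref{cut} with the argument principle.

\section{Product formula and hazard rate of the smallest eigenvalue}

The monotonicity of the $p_j$ determines the form of $G$ once its non-real zeros are divided out.

\begin{theorem}\label{T3}
Under the assumptions of Theorem~\ref{T1}, let $\alpha$ be a non-integer. Put $\phi=\pi(\alpha-2\ell)$, and let $\zeta_1,\dots,\zeta_{N\ell}$ be the zeros of $G$ in the upper half-plane. Then, in the cut plane,
\begin{equation}\label{prod}
G(x)=\prod_{k=1}^{N\ell}(x-\zeta_k)(x-\bar\zeta_k)\cdot\exp\Big((\alpha-2\ell)\int_0^\infty\ln(x+y)\,\sigma(y)\,dy\Big),
\end{equation}
where
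\begin{equation}\label{sigma}
\sigma(y)=\frac{\sin\phi}{\phi}\sum_{j=1}^N\frac{-p_j'(y)}{|p_j(y)+(1-p_j(y))e^{i\phi}|^2}>0,\qquad\int_0^\infty\sigma(y)\,dy=N.
\end{equation}
\end{theorem}

For odd $\alpha$, Theorem~\ref{T1} shows that~\eqref{prod} remains valid with $\sigma(y)\,dy$ replaced by unit masses at the $N$ points where $G(-y)=0$.

We apply this first to the hazard rate $h=f/Q=-Q'/Q$, using $(N,b)=(n,0)$. For $\alpha=0$ it equals $\beta n/2$. For the other values in $-1<\alpha\le1$ we have $\ell=0$, and \eqref{Q} and~\eqref{prod} give
\begin{equation}\label{haz}
h(x)=\frac{\beta n}{2}-\alpha\int_0^\infty\frac{\sigma(y)}{x+y}\,dy .
\end{equation}
For $\alpha<0$ this is a Stieltjes function, in the terminology of~\cite{SSV}. For $0<\alpha\le1$ we have $h(0+)=0$ by~\eqref{f}, so that
\[
h(x)=\alpha\int_0^\infty\frac{x}{x+y}\,\frac{\sigma(y)}{y}\,dy ,
\]
which is a complete Bernstein function. Functions in either class are analytic in the cut plane. For $\alpha>1$, Theorem~\ref{T1}(a) shows that $h$ has poles there, so it belongs to neither class.

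Next we take $(N,b)=(n-1,\beta)$ and $-1<\alpha<0$. This range includes the square case $\alpha=\beta/2-1$ for all $\beta<2$. For $s,v>0$ and $w=v+1/v$, equations \eqref{f} and~\eqref{prod} yield
\[
f(sv)f(s/v)=c_{n,\alpha,\beta}^2\,s^{2\alpha}\exp\Big(-\frac{\beta ns}{2}\,w-|\alpha|\int_0^\infty\ln(s^2+y^2+syw)\,\sigma(y)\,dy\Big).
\]
The right-hand side is completely monotone in $w$, which means that $f$ is hyperbolically completely monotone. By Bondesson's theorems~\cite[chapter~5]{Bondesson}, if $X$ has such a density, then $X^q$ is a generalized gamma convolution for every real $q$ with $|q|\ge1$. In particular, both the smallest eigenvalue and its reciprocal, the norm of the inverse matrix, are self-decomposable for $-1<\alpha<0$.

\section{Summary and Conclusion}

We counted the real and non-real zeros of the non-trivial factor in the smallest eigenvalue density. The count holds for all $\beta>0$, with $\alpha>-1$ and $n\ge2$ for unrestricted trace, and with $\alpha\ge0$ and $n\ge3$ for fixed trace. It depends only on $n$ and $\alpha$, and real zeros occur precisely at odd $\alpha$. We also obtained a Bernoulli decomposition of the counting function for fixed trace, and a product formula and integral representations of the hazard rate for unrestricted trace. Our arguments do not decide whether the non-real zeros are always simple, and they do not cover fixed trace with $-1<\alpha<0$.

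\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{P1}}\label{AppA}

In the appendices we put $\theta=\beta/2$ and rescale the unrestricted eigenvalues so that the weight is $\lambda^be^{-\lambda}$. This only changes the unit of $x$ and $y$. We write $\Xi$ as an iterated Laplace transform and follow its argument through the iteration. The underlying principle is the variation diminishing property of the Laplace kernel~\cite{Karlin}.

\subsection{An iterated Laplace transform}

Let $\xi_1,\dots,\xi_{2N-1}$ be independent gamma variables with unit scale and shape parameters
\[
\nu_{2i-1}=b+1+\theta(N-i),\qquad\nu_{2i}=\theta(N-i).
\]
Let $B$ be the $N\times N$ lower bidiagonal matrix with $B_{ii}=\sqrt{\xi_{2i-1}}$ and $B_{i+1,i}=\sqrt{\xi_{2i}}$. By Theorem~3.4 of Dumitriu and Edelman~\cite{DE}, the eigenvalues of $BB^T$ have the required joint density. By the same theorem, the first components $q_1,\dots,q_N$ of its unit eigenvectors, taken positive, are exchangeable and independent of the eigenvalues. Since $\xi_1=(BB^T)_{11}=\sum_jq_j^2\lambda_j$ and $\sum_jq_j^2=1$, we have
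\begin{equation}\label{cond}
\E[\xi_1\mid\lambda]=\frac1N\sum_j\lambda_j .
\end{equation}

Let $T$ be the $2N\times2N$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\xi_1},\dots,\sqrt{\xi_{2N-1}}$. Its eigenvalues are $\pm\sqrt{\lambda_j}$. The pivots in the Gaussian elimination of $\mathbf{1}-T/\sqrt y$ are
\[
d_1=1,\qquad d_{k+1}=1-\frac{\xi_k}{y\,d_k},
\]
and they are almost surely non-zero. Their product is $\prod_j(1-\lambda_j/y)$. By Sylvester's law of inertia, exactly $\mathcal N(y)$ of them are negative. Hence $\Xi=y^{N\alpha}\,\E\prod_{k=1}^{2N}\chi(d_k)$, where
\[
\chi(d)=d^\alpha\quad(d>0),\qquad\chi(d)=z|d|^\alpha\quad(d<0).
\]

For real $d\ne0$, let $U_k(d)$ be the expectation of $\prod_{l=k}^{2N}\chi(d_l)$ when the pivot recursion is started from $d_k=d$. This expectation converges absolutely. For $\alpha\ge0$ the reason is that $\prod_{l\ge k}d_l$ is a polynomial in the $\xi_l$. For $-1<\alpha<0$ the reason is that $\E|1-a\xi_l|^\alpha$ is bounded uniformly in $a\in\mathbb R$, because $\ln\xi_l$ has a bounded density. Thus $U_k(d)$ is a polynomial in $z$. We have $U_{2N}=\chi$ and, for $k<2N$ and $\pm d>0$,
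\begin{equation}\label{U}
U_k(d)=\chi(d)\,\frac{(y|d|)^{\nu_k}}{\Gamma(\nu_k)}\int_0^\infty U_{k+1}(1\mp t)\,t^{\nu_k-1}e^{-y|d|t}\,dt .
\end{equation}

Writing $\tilde\Xi$ for the polynomial~\eqref{Xi} in dimension $N-1$ when $N\ge2$, we claim that
\begin{equation}\label{three}
\Xi=y^{N\alpha}U_1(1),\qquad \tilde\Xi=y^{(N-1)\alpha}U_3(1),\qquad y\,\partial_y\Xi=Ny^{N\alpha}U_1'(1).
\end{equation}
The first identity has been shown. The second holds because $\xi_3,\dots,\xi_{2N-1}$ form the model of dimension $N-1$. For the third, substitute $\lambda_j\to y\lambda_j$ in~\eqref{Xi}. This shows that $\Xi$ is smooth in $y$ and that
\[
y\,\partial_y\Xi=\Big\langle\Big(N(\alpha+\nu_1)-\sum_j\lambda_j\Big)z^{\mathcal N(y)}\prod_j|\lambda_j-y|^\alpha\Big\rangle_{N,b}.
\]
By~\eqref{cond}, the right-hand side is $Ny^{N\alpha}\,\E[(\alpha+\nu_1-\xi_1)U_2(1-\xi_1/y)]$. Differentiating~\eqref{U} shows that the last expectation is $U_1'(1)$.

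\subsection{Non-real $z$}

Let $v(t)=|v(t)|e^{i\omega(t)}$ be non-zero almost everywhere on $(0,\infty)$, with $\omega$ non-decreasing and confined to a closed interval of length less than $\pi$. Suppose that $L(s)=\int_0^\infty v(t)e^{-st}dt$ converges absolutely for $s>0$. Then $L(s)$ is non-zero and has an argument in the same interval. Moreover,
\begin{equation}\label{lap}
\im\big(L'(s)\overline{L(s)}\big)=-\frac12\iint(t-t')\sin\big(\omega(t)-\omega(t')\big)\,|v(t)v(t')|\,e^{-s(t+t')}dt\,dt'\le0 .
\end{equation}
So $\arg L$ has a non-positive derivative, which is negative unless $\omega$ is constant almost everywhere. If $\omega$ is non-increasing, the inequality is reversed.

Now let $\arg z=\psi\in(0,\pi)$. We show by descending induction on $k$ that $U_k$ has no zero on $\mathbb R\setminus\{0\}$, and that it has an argument $\omega_k$ with these properties:
\begin{itemize}
\item[(i)] $\omega_k$ is non-increasing on the whole of $\mathbb R\setminus\{0\}$;
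\item[(ii)] $\omega_k(-\infty)-\omega_k(+\infty)\le\psi$;
\item[(iii)] $\omega_k$ is not almost everywhere constant on $(-\infty,1)$.
\end{itemize}
For $k=2N$ we take $\omega_k=\psi$ on the negative axis and $\omega_k=0$ on the positive axis. Assume the claim for $k+1$ and apply~\eqref{lap} to~\eqref{U}. For $d>0$ the integrand has a non-decreasing, non-constant argument, so
\[
\omega_k'(d)<0,\qquad\omega_{k+1}(1)\le\omega_k(d)\le\omega_{k+1}(-\infty).
\]
For $d<0$ the integrand has a non-increasing argument. Hence $\omega_k$ is non-decreasing in $|d|$, that is, non-increasing in $d$. Including the argument $\psi$ of $\chi(d)$, we get
\[
\omega_{k+1}(+\infty)+\psi\le\omega_k(d)\le\omega_{k+1}(1)+\psi .
\]
By (ii) for $k+1$, the second range lies above the first, which proves (i). Both ranges are contained in $[\omega_{k+1}(1),\omega_{k+1}(1)+\psi]$, which proves (ii). The strict decrease on $(0,1)$ gives (iii).

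In particular $\omega_1'(1)<0$. For $N\ge2$, all values of $\omega_2$ lie in $[\omega_3(1),\omega_3(1)+\psi]$, and therefore so does $\omega_1(1)$. By~\eqref{three},
\begin{equation}\label{pick}
\Xi\ne0,\qquad\im\frac{\partial_y\Xi}{\Xi}<0,\qquad\im\frac{\Xi}{\tilde\Xi}\ge0\qquad\text{for }\im z>0 .
\end{equation}
Since $\Xi$ has degree $N$ and positive coefficients, its zeros $z_1,\dots,z_N$ are negative. This gives the factorization~\eqref{fact} with $p_j=1/(1-z_j)$.

\subsection{Negative $z$}

Let $z<0$, so that $U_k$ is real. Then $U_k$ changes sign at most once on $\mathbb R\setminus\{0\}$. Otherwise it would take alternating signs at three points. Replacing $z$ by $z+i\varepsilon$ with small $\varepsilon>0$, we would obtain two successive drops of $\omega_k$, each exceeding $\pi/2$, contrary to (ii).

Also, $U_k$ does not vanish identically on $(0,1)$. If it did, uniqueness of the Laplace transform in~\eqref{U} would give the same conclusion for $U_{k+1}$, and eventually for $\chi$.

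It follows that, for $k<2N$, every positive zero of $U_k$ is simple. Indeed, for $v(t)=U_{k+1}(1-t)t^{\nu_k-1}$ there is a $t_0\ge0$ such that $(t-t_0)v(t)$ does not change sign, and this function is not almost everywhere zero. Hence $L'(s)+t_0L(s)\ne0$ for all $s>0$.

Taking $k=1$, we see from~\eqref{three} that $\Xi$ and $\partial_y\Xi$ have no common zero. By~\eqref{pick}, the poles of the rational function $\partial_y\Xi/\Xi$ are simple and have positive residues. So the $z_j$ are simple zeros and depend smoothly on $y$. The residue at $z_j$ is $-z_j'(y)$, which proves $p_j'<0$.

Next let $N\ge2$ and suppose that $U_3(1)=0$. This zero is simple, so the only sign change of $U_3$ is at $1$. The two integrals in~\eqref{U} for $k=2$ then have opposite strict signs. As $\chi(d)<0$ for $d<0$, the function $U_2$ has one strict sign on $\mathbb R\setminus\{0\}$, and $U_1(1)\ne0$. Thus $\Xi$ and $\tilde\Xi$ have no common zero. By~\eqref{pick}, their ratio is a non-constant real rational function preserving the upper half-plane, so its zeros and poles alternate. This is the interlacing $p_j>\tilde p_j>p_{j+1}$.

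It remains to find the limits. Write $\Xi=\sum_kA_k(y)z^k$, and let $I_-$ and $I_+$ be the integrals of $|\lambda-y|^\alpha\lambda^be^{-\lambda/2}$ over $(0,y)$ and $(y,\infty)$. The joint density is at most a constant times $\prod_j\lambda_j^be^{-\lambda_j/2}$, so $A_k=O(I_-^{N-k}I_+^k)$. As $y\to0$, we have $I_-=O(y^{\alpha+b+1})$ and $I_+=O(1)$, while $A_N$ is bounded below. Hence $\prod_jp_j=A_N/\Xi(1;y)\to1$. As $y\to\infty$, the integral $I_+$ is exponentially small and $I_-$ is polynomially bounded, while $A_0$ is at least a constant times $y^{N\alpha}$. Hence $\prod_j(1-p_j)\to1$. \qed

\section{Proof of Proposition~\ref{P2}}\label{AppB}

We take $\alpha>0$ until the last paragraph, and begin with a fixed $z<0$.

\subsection{The recursion}

Let $W(\lambda)=\lambda^b|\lambda-1|^{\alpha-1}$ for $0<\lambda<1$, and $W(\lambda)=|z|\lambda^b|\lambda-1|^{\alpha-1}$ for $\lambda>1$. For a polynomial $v$ define the locally integrable function
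\[
I[v](t)=\int_{(0,\infty)^N}\delta\Big(t-\sum_j\lambda_j\Big)\,v(\lambda)\,|\Delta_N(\lambda)|^\beta\prod_jW(\lambda_j)\,d\lambda_j ,
\]
and put
\[
Y_k=I\Big[\prod_{j\le k}(\lambda_j-1)\prod_{j>k}\lambda_j\Big]\ \ (0\le k\le N),\qquad
Z_k=I\Big[\prod_{j\le k+1}(\lambda_j-1)\prod_{j>k}\lambda_j\Big]\ \ (0\le k<N).
\]
Scaling the variables shows that, with $c=N(\alpha+\nu_1)$ and non-zero constants of proportionality,
\begin{equation}\label{link}
Y_N(t)\propto t^{c-1}\,\Xi_F(z;1/t),\qquad\Xi(z;y)\propto y^c\int_0^\infty Y_N(t)e^{-yt}dt .
\end{equation}
By Proposition~\ref{P1}, $\Xi(z;y)$ vanishes at $N$ distinct positive values of $y$. Laguerre's rule~\cite[Part~V, chapter~1]{PS} states that the Laplace transform of a non-zero continuous function has no more real zeros than the function has sign changes. So $Y_N$ changes sign at least $N$ times.

For the upper bound we use the relations
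\begin{align}
(t-N+k)\,Y_k&=kZ_{k-1}+(N-k)Z_k,\label{r1}\\
Z_k'&=\big(\alpha+(N-1-k)\theta\big)Y_k+(b+1+k\theta)\,Y_{k+1},\label{r2}
\end{align}
where terms with a zero coefficient are omitted. They come from the integration by parts and symmetrization used in~\cite{Aomoto,Edelman,Kumar}; for a related fixed trace system see~\cite{FN}.

Equation~\eqref{r1} follows from $t-N+k=\sum_{j\le k}\lambda_j+\sum_{j>k}(\lambda_j-1)$. To prove~\eqref{r2} in the sense of distributions, integrate $Z_k$ against the derivative of a test function, and integrate by parts in $\lambda=\lambda_{k+1}$. The function $\lambda(\lambda-1)W(\lambda)$ is locally absolutely continuous, vanishes at $0$ and $1$, and has derivative $[\alpha\lambda+(b+1)(\lambda-1)]W(\lambda)$. This contributes $\alpha Y_k+(b+1)Y_{k+1}$. The Vandermonde factor contributes a term $\beta/(\lambda-\lambda_j)$ for each $j\ne k+1$. These terms are absolutely integrable, as one sees by integrating in $\lambda$ first. Under symmetrization in $\lambda$ and $\lambda_j$,
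\[
\frac{\lambda(\lambda-1)\lambda_j}{\lambda-\lambda_j}\to\frac{\lambda\lambda_j}{2},\qquad
\frac{\lambda(\lambda-1)(\lambda_j-1)}{\lambda-\lambda_j}\to\frac{(\lambda-1)(\lambda_j-1)}{2}.
\]
Thus each $j>k+1$ contributes $\theta Y_k$ and each $j\le k$ contributes $\theta Y_{k+1}$, which proves~\eqref{r2}.

By~\eqref{r2} we may take the $Z_k$ continuous on $(0,\infty)$. By~\eqref{r1} we may then take $Y_k$ continuous except at $t=N-k$. Eliminating the $Z_k$ gives, with constants $a_k$,
\begin{equation}\label{ode}
(t-N+k)\,Y_k'=k\big(\alpha+(N-k)\theta\big)Y_{k-1}+a_kY_k+(N-k)(b+1+k\theta)\,Y_{k+1}.
\end{equation}
For a tridiagonal system with positive off-diagonal coefficients, the number of sign changes of a solution cannot increase~\cite{Schwarz,Smillie}. In~\eqref{ode} the factor $t-N+k$ spoils this positivity for $t\le N-k$. We show next that $Y_k$ cannot vanish in that range.

\subsection{Signs forced by the trace}

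We claim that, apart from the exceptional point $t=N-k$,
\begin{equation}\label{signs}
(-1)^kY_k(t)>0\quad\text{for }0<t\le N-k+1,\text{ and for all }t>0\text{ if }k=0 .
\end{equation}
By symmetry, $(-1)^k\binom NkY_k=I[R_k]$, where $R_k(\lambda)$ is the coefficient of $s^k$ in $\prod_j[\lambda_j+(1-\lambda_j)s]$. Clearly $R_0\ge0$. For $k\ge1$ we minimize $R_k$ on the closed simplex $\sum_j\lambda_j=t$, following an argument of Hoeffding~\cite{Hoeffding}.

Choose a minimizer with as many zero coordinates as possible. If $\lambda_i+\lambda_j$ and the remaining coordinates are held fixed, $R_k$ is an affine function of $\lambda_i\lambda_j$. If two non-zero coordinates of the minimizer were unequal, this affine function would have to be constant, and one of them could be moved to zero. So the minimizer has $r$ zero coordinates and $N-r$ coordinates equal to $a=t/(N-r)$, for some $r<N$. There $R_k$ is the coefficient of $s^k$ in $s^r[a+(1-a)s]^{N-r}$. It is zero if $r>k$ and positive if $r=k$. If $r<k$, the bound $t\le N-k+1$ gives $a\le1$, and the coefficient is non-negative. Hence $R_k\ge0$ on the simplex.

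Moreover, $R_k$ is not identically zero on the simplex. For $k<N$ this is shown by the point with $r=k$. For $k=N$ it follows from $R_N=\prod_j(1-\lambda_j)$ and $N\ge2$. So, for each $t_0$ in the range~\eqref{signs}, the simplex $\sum_j\lambda_j=t_0$ contains a point with $R_k>0$ whose coordinates are positive, distinct and different from $1$. A neighbourhood of this point gives a uniform positive lower bound on $I[R_k](t)$ for $t\le t_0$ close to $t_0$. This proves~\eqref{signs} for the continuous version of $Y_k$.

\subsection{Counting the zeros}

Let $V(t)$ be the number of sign changes in the sequence $Y_0(t),\dots,Y_N(t)$. Zeros are skipped, and $Y_k$ is given the sign $(-1)^k$ at its exceptional point. Then $0\le V\le N$.

Fix $t_0>0$, put $\tau=t-t_0$, and let $K$ be the least $k\ge0$ with $t_0>N-k$. The functions $Y_K,\dots,Y_N$ are continuous near $t_0$. By~\eqref{signs}, $Y_0,\dots,Y_K$ have constant strict signs there. For $k>K$, equation~\eqref{ode} expresses $Y_k'$ near $t_0$ with positive coefficients for the neighbours of $Y_k$.

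Consider a maximal run of indices $i<k<j$ with $Y_k(t_0)=0$. Here $i\ge K$, and either $j\le N$ or the run ends with $k=N$. Let $d$ be the distance from $k$ to the nearest index whose entry is non-zero at $t_0$. Repeated integration of~\eqref{ode} gives $Y_k=O(|\tau|^d)$. If $i$ is the unique nearest index, induction on $d$ then gives
\[
Y_k(t)=(C_k+o(1))\,Y_i(t_0)\,\tau^d,\qquad C_k>0,
\]
and likewise for $j$. If $k$ is midway between $i$ and $j\le N$, the two contributions add. In that case, for small $\tau>0$, either both neighbours of $Y_k$ have the same sign and $Y_k$ shares it, or they have opposite signs and $Y_k$ does not affect $V$.

Hence $V(t)=V(t_0)$ for small $\tau>0$. For small $\tau<0$, the entries which are non-zero at $t_0$ already produce $V(t_0)$ sign changes. A run of length $\rho$ ending with $k=N$ produces $\rho$ more, because the powers of $\tau$ alternate in sign. So $V$ is non-increasing, and it drops by at least $\rho\ge1$ at each zero of $Y_N$.

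The values of $\rho$ therefore sum to at most $N$. Since $Y_N$ has at least $N$ zeros, it has exactly $N$, each with $\rho=1$. At such a zero $Y_{N-1}\ne0$, so $Y_N'\ne0$ by~\eqref{ode}. By~\eqref{signs} all these zeros lie in $t>1$. In view of~\eqref{link}, part (a) is proved.

\subsection{The zeros in $z$}

Let $y_1(z)>\dots>y_N(z)$ be the zeros in part (a). Each is a sign change and their number is constant, so they are continuous in $z<0$. Write $\Xi_F=\sum_kB_k(y)z^k$. The trace constraint shows that $B_0(y)>0$ exactly for $y>1/N$, and that, for $k\ge1$, $B_k(y)>0$ exactly for $y<1/k$.

As $z\to-\infty$ at fixed $y$, the highest non-zero term determines the sign of $\Xi_F$. This limiting sign changes at $y=1,1/2,\dots,1/N$. Thus $y_j(z)\to1/j$.

As $z\to0-$ at fixed $y$, the sign is positive for $y>1/N$ and negative for $y<1/N$. So one zero tends to $1/N$. To locate the others we use, for $0\le i<N$ and $y\to0$,
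\[
B_{N-i}(y)\sim C_i\,y^{e_i},\qquad e_i=i(\alpha+b+1)+\theta i(i-1),\qquad C_i>0 .
\]
This follows by dominated convergence, after scaling the $i$ eigenvalues below $y$ to the interval $(0,1)$ and the remaining ones to the unit simplex. The sequence $e_i$ is increasing and strictly convex. We can therefore choose $0<\kappa_0<\dots<\kappa_{N-1}$ such that $e_l-\kappa_il$ has its unique minimum at $l=i$. At $y=|z|^{1/\kappa_i}$ the term $B_{N-i}z^{N-i}$ dominates as $z\to0-$. We thus have $N$ points tending to $0$ at which $\Xi_F$ alternates in sign. Consequently $y_1(z)\to1/N$ and $y_j(z)\to0$ for $j\ge2$.

Now let $1/(k+1)<y<1/k$ with $1\le k<N$. Each of $y_1(z),\dots,y_k(z)$ takes the value $y$, and they do so at different values of $z$. So $\Xi_F(\cdot\,;y)$, which has degree $k$, has $k$ negative zeros. For $y<1/N$ the degree is $N$; the functions $y_2(z),\dots,y_N(z)$ supply $N-1$ negative zeros, and $z=0$ is the remaining zero. For $y>1$ the polynomial is constant. In all these cases we have~\eqref{fact} with $p_j\in[0,1]$.

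The coefficients $B_k$ are continuous in $y$ and in $\alpha\ge0$, and $\Xi_F(1;y)>0$. By compactness of $[0,1]^N$, the factorization extends to $y=1/k$ and to $\alpha=0$. The ordered $p_j$ are continuous, because their elementary symmetric functions are the Taylor coefficients of $\Xi_F(z;y)/\Xi_F(1;y)$ at $z=1$. \qed

\section{Proofs of Theorems~\ref{T1}, \ref{T2} and \ref{T3}}\label{AppC}

\subsection{Odd $\alpha$}

Equation~\eqref{cut} becomes $G(-y)=\Xi(1;y)\prod_j[2p_j(y)-1]$. By Proposition~\ref{P1}, each factor has exactly one zero, these zeros are simple and distinct, and they strictly interlace with the solutions of $\tilde p_j(y)=1/2$. For $G_F(-y)=(-1)^N\Xi_F(-1;y)$, Proposition~\ref{P2}(a) gives exactly $N$ zeros, all simple and in $0<y<1$. Both polynomials are monic of degree $N\alpha$. Their remaining $N(\alpha-1)=2N\ell$ zeros are therefore non-real.

\subsection{Other values of $\alpha$}

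We first check that $G$ is continuous on the closed upper half-plane, and that $G(x)/x^{N\alpha}\to1$ uniformly there as $|x|\to\infty$. Since $b\ge0$, the joint density is at most a constant times $\prod_je^{-\lambda_j/2}$. Choose $\eta>1$ with $\eta\alpha>-1$. The integrals
\[
\int_0^\infty|\lambda+x|^{\eta\alpha}e^{-\lambda/2}d\lambda\qquad\text{and}\qquad\int_0^\infty|1+\lambda/x|^{\eta\alpha}e^{-\lambda/2}d\lambda
\]
are bounded, the first for $x$ in bounded sets and the second for $|x|\ge1$. Both assertions follow by uniform integrability. For $G_F$ with $\alpha\ge0$ they are immediate.

As $\alpha$ is not an odd integer, $\phi=\pi(\alpha-2\ell)$ lies in $(-\pi,\pi)$. No factor in~\eqref{cut} vanishes, which proves (b). A continuous argument of $G(-y+i0)$ is
\[
\Phi(y)=\sum_{j=1}^N\arg\big[p_j(y)+(1-p_j(y))e^{i\phi}\big],\qquad\Phi(0+)=0,\quad\Phi(\infty)=N\phi,
\]
with principal values in the sum. The same is true for $G_F$, since there $p_j(0+)=1$ and $p_j(y)=0$ for $y\ge1$.

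Traverse the boundary of a large upper half-disc counterclockwise, starting from the origin. The argument is constant on the positive axis. It changes by $\pi N\alpha+o(1)$ on the semicircle, and by $-N\phi+o(1)$ on the negative axis. The total change is $2\pi N\ell$. This proves (a) for both $G$ and $G_F$.

To prove (d), let $\alpha$ decrease to the odd integer $\alpha_0$, so that $\phi\to-\pi$. Let $-y_0$ be a real zero for $\alpha_0$, and take a closed upper half-disc with centre $-y_0$ and radius $\varepsilon<y_0$ containing no other zero for $\alpha_0$. On its arc $G$ converges uniformly. As the zero is simple, the change of argument along the arc tends to $\pi$. Along the diameter the change is $\Phi(y_0-\varepsilon)-\Phi(y_0+\varepsilon)$. The $p_j$ are continuous in $\alpha$, and the $j$-th term of $\Phi$ tends to $0$ or $-\pi$ according as the limit of $p_j$ is above or below $1/2$. Exactly one of the limiting $p_j$ decreases through $1/2$ between $y_0-\varepsilon$ and $y_0+\varepsilon$. So the change along the diameter also tends to $\pi$, and the half-disc contains exactly one zero for $\alpha$ close to $\alpha_0$. This completes the proofs of Theorems~\ref{T1} and~\ref{T2}.

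\subsection{The product formula}

Differentiation gives $\Phi'=\phi\,\sigma$, with $\sigma$ as in~\eqref{sigma}. Thus $\int_0^\infty\sigma\,dy=N$, and $\sigma>0$ because $p_j'<0$.

Let $\Pi(x)=\prod_k(x-\zeta_k)(x-\bar\zeta_k)$, which is positive on the real axis. The quotient $G/\Pi$ is continuous and non-zero on the closed upper half-plane, and is asymptotic to $x^{N(\alpha-2\ell)}$ at infinity. Take the logarithm which is real on the positive axis. Its imaginary part is a bounded harmonic function, equal to $0$ on the positive axis and to $\Phi(y)$ at $x=-y$. The imaginary part of
\[
M(x)=(\alpha-2\ell)\int_0^\infty\ln\frac{x+y}{1+y}\,\sigma(y)\,dy
\]
is also bounded and harmonic, and has the same boundary values. Hence $\ln(G/\Pi)=M+C$ with a real constant $C$. Subtract $N(\alpha-2\ell)\ln x$ from both sides and let $x\to+\infty$. The left side tends to $0$. By monotone convergence, $\int_0^\infty\ln(1+y)\,\sigma(y)\,dy$ is finite and equals $C/(\alpha-2\ell)$. This gives~\eqref{prod} in the upper half-plane, and by analytic continuation in the whole cut plane. \qed

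\end{document}
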